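\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pt}{P_{\rm target}}
\newcommand{\vs}{{\rm v}}
\newcommand{\cs}{{\rm c}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{How Good Can a Standard LDPC Ensemble Be?\\
The Finite-Length Optimum on the Erasure Channel,\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest design rate of a standard irregular LDPC ensemble of length $n$ under iterative decoding on the binary erasure channel. Variable degrees lie between $2$ and $L$, check degrees are at most $D$, and the probability of leaving $s$ or more bits erased must not exceed a fixed target below $1/2$. For $D$ at least a suitable constant times $\ln n$, we prove that the smallest gap to capacity is
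\[
n^{-1/2}+L^{-1}+s^{-1}D^{-3/2}+(ns)^{-1/4}D^{-9/8},
\]
up to polylogarithmic factors and an additive term $2s/n$. The lower bound covers all such degree distributions, including those that depend on $n$. In particular, complete recovery with the optimal scaling exponent $2$ is possible if and only if $L\ge n^{1/2-o(1)}$ and $D\ge n^{1/3-o(1)}$. If the check degrees are $n^{o(1)}$ and a separately decoded outer code removes the last erasures, the best scaling exponent is exactly $5/2$.
\end{abstract}

\section{Introduction}

This paper concerns the standard ensemble of low-density parity-check (LDPC) codes with degree distribution pair $(\lambda,\rho)$, used on the binary erasure channel (BEC) and decoded iteratively. We refer to \cite{RU} for background. For a \emph{fixed} pair, the finite-length behavior is described by the scaling law of \cite{AMRU} and its refinements \cite{DM,Sz}. At \emph{infinite} length, suitable pairs approach capacity \cite{LMSS,Sh}. A designer faces neither situation, since the length is given and the pair is chosen to suit it.

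In \cite{AMU}, Amraoui, Montanari and Urbanke formulated the designer's problem. One is given the length, the channel, a target erasure probability, the largest variable and check degrees, and the size below which residual erasures are ignored. The task is to maximize the rate. They searched for local optima numerically, using an approximation of the erasure probability. This leaves open how good the global optimum is, and which constraint limits it. Scaling laws for fixed pairs cannot decide these questions, because a pair close to capacity is nearly critical during the whole decoding process.

The closest earlier result is due to Kudekar and Urbanke \cite{KU} and concerns infinite length. At gap $\Delta$ to capacity, they show that the largest variable degree must be of order $1/\Delta$. If degree-two variables are forbidden, the largest check degree must be of order $\Delta^{-2/3}\ln(1/\Delta)$. Both orders are attained. They also bound the stability margin $1-\eps\lambda'(0)\rho'(1)$ by $O(\Delta^{1/3})$ when the check degrees have bounded relative variance. These results anticipate the term $1/L$ and the power $D^{-3/2}$ below. They do not involve the length or the size of the error events.

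We determine the value of the finite-length problem up to logarithmic factors, for the true erasure probability. Two ingredients are new. The first is a rigidity property: in the appropriate units, the stability margin is at most \emph{linear} in the area between the two density evolution curves, up to logarithms. The second is an estimate of the fluctuations at the end of decoding that is uniform over degree distributions. Together they show how much rate must be given up in order to finish decoding.

The results are stated in Section~\ref{sec:opt}. Section~\ref{sec:dec} compares the decoder with density evolution. Section~\ref{sec:up} constructs good degree distributions, and Section~\ref{sec:low} shows that none are substantially better. The most technical estimate is proved last, in Section~\ref{sec:var}.

\subsection{Optimization}\label{sec:opt}

An \emph{ensemble} is specified by $n$ variable degrees in $\{2,\dots,L\}$ and $m$ check degrees $d_c\in\{1,\dots,D\}$ with a common sum $E$. The $E$ variable sockets are matched to the $E$ check sockets uniformly at random, and multiple edges are kept. The design rate is $1-m/n$. Let $P_s$ be the probability, over the graph and the channel BEC$(\eps)$, that the peeling decoder leaves at least $s$ bits erased. Define
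\[
\Delta^*(n,L,D,s)=\min\{\,m/n-\eps \;:\; P_s\le \Pt\,\},
\]
where the minimum is over all ensembles. The parameters $L$, $D$, $s$ are called ${\tt l}_{\max}$, ${\tt r}_{\max}$, $s_{\min}$ in \cite{AMU}.

\begin{theorem}[Optimal Gap]\label{thm}
Fix $\eps\in(0,1)$ and $\Pt\in(0,1/2)$. There is a constant $C$ such that, for all large $n$ and all integers $2\le L\le n$, $(4/\eps)\ln n\le D\le n$ and $1\le s\le n$,
\[
\frac{\psi}{\ln^C n}-\frac{2s}{n}\;\le\;\Delta^*(n,L,D,s)\;\le\;\psi\ln^C n,
\qquad
\psi=\frac1{\sqrt n}+\frac1L+\frac1{sD^{3/2}}+\frac1{(ns)^{1/4}D^{9/8}}.
\]
The upper bound is attained with $O(n\ln n)$ edges and $P_s=o(1)$.
\end{theorem}

The term $2s/n$ reflects the fact that up to $s-1$ bits need not be recovered. We keep the hypotheses of the theorem in the two corollaries, and write $\tilde\Theta$ for equality up to powers of $\ln n$.

\begin{corollary}[Complete Recovery]\label{cor1}
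We have $\Delta^*(n,L,D,1)=\tilde\Theta(n^{-1/2}+L^{-1}+D^{-3/2})$. This is $n^{-1/2+o(1)}$ if and only if $L\ge n^{1/2-o(1)}$ and $D\ge n^{1/3-o(1)}$.
\end{corollary}

Now let an outer code remove the remaining erasures, as suggested in \cite{AMU}, and charge for its redundancy. The outer code consists of further parity checks on the $n$ bits, and is decoded on its own after peeling has stopped.

\begin{corollary}[Outer Code]\label{cor2}
Let $\kappa(s)$ be the least redundancy of a binary linear code of length $n$ and minimum distance at least $s$. Then
\[
\min_s\Big\{\Delta^*(n,L,D,s)+\frac{\kappa(s)}n\Big\}
=\tilde\Theta\big(n^{-1/2}+L^{-1}+n^{-2/5}D^{-9/10}\big).
\]
If $D=n^{o(1)}$ and $L\ge n^{2/5}$, the minimum is $n^{-2/5+o(1)}$. This last statement remains true when $\kappa(s)$ is replaced by the ideal redundancy $s-1$.
\end{corollary}

Thus, with check degrees $n^{o(1)}$, a gap $\Delta$ requires length $\Delta^{-5/2+o(1)}$, and this length suffices. For comparison, the scaling exponent on the BEC is about $3.63$ for ordinary polar codes. It approaches $2$ for polar codes with large kernels \cite{FHMV}, and it is $2$, up to logarithms, for LT codes \cite{LT}.

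The following picture explains the last two terms of $\psi$. Checks of degree at most $D$ cannot reshape the decoding trajectory once fewer than about $N=nD^{-3/2}$ erasures remain. A relative margin $\delta$ at the very end must therefore be paid for over $N$ steps, at a cost of $\delta N$ checks. When $K\ll N$ erasures remain, this margin provides about $\delta K$ degree-one checks. Almost all remaining nodes then have degree two, and only the roughly $K^{3/2}N^{-1/2}$ nodes of degree three create noise. To reach $K=s$ we need both $\delta s\gtrsim1$ and $\delta s\gtrsim s^{3/4}N^{-1/4}$. The cost is $N/s+N^{3/4}s^{-1/4}$ checks.

The lower bounds concern the design rate and the average over the standard ensemble. They do not apply to multi-edge type or spatially coupled ensembles, or to ensembles conditioned on having no small stopping sets. We have not tried to make the powers of $\ln n$ small.

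\section{The Decoder at Finite Length}\label{sec:dec}

Throughout, $\ell=\ln n$ and $n$ is large. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\eps$ and $\Pt$, and $C$ denotes such a constant. ``With high probability'' (whp) means with probability $1-o(1)$, uniformly over the ensembles considered. We measure the gap in checks and put
\[
G=m-\eps n,\qquad N=nD^{-3/2},\qquad \Phi(t)=\frac ts+\frac{t^{3/4}}{s^{1/4}},\qquad
\Psi=n\psi=\sqrt n+\frac nL+\Phi(N).
\]

For the construction it is convenient to allow \emph{dummy} sockets. These are additional variable sockets, attached to a bit known to be zero, and they are counted in $E$. Lemmas~\ref{lem:water} and~\ref{lem:end} allow dummy sockets. We always have $2n\le E\le n^2$.

\subsection{Density Evolution}

Let $u_k^\vs$ be the expected number of erased variables of degree $k$, and define
\[
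f(y)=\frac1E\sum_k k u^\vs_k y^{k-1},\qquad F(x)=1-\rho(1-x).
\]
Without dummy sockets, $f=\eps\lambda$. Let $\Gamma$ be the inverse of $f$, extended by $\Gamma(x)=1$ for $x\ge f(1)$. Both $\Gamma$ and $F$ are concave. Put
\[
r(x)=Ex\,(\Gamma(x)-F(x)),\qquad I=E\int_0^1|\Gamma(x)-F(x)|\,dx .
\]
Here $r(x)$ is the number of degree-one checks predicted by density evolution. Without dummy sockets, $E\int\lambda=n$ and $E\int\rho=m$ give the familiar area identity \cite{Sh,RU}
\begin{equation}\label{area}
E\int_0^1(\Gamma(x)-F(x))\,dx=G .
\end{equation}

We reveal the matching one edge at a time while decoding. A variable is \emph{alive} if it is erased and not yet recovered. An unmatched variable socket is \emph{pending} if it does not belong to an alive variable. There are two kinds of steps.
\begin{itemize}
\item If some socket is pending, match it to a uniformly random unmatched check socket. This is an \emph{$x$-step}.
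\item Otherwise we are at a \emph{checkpoint}. If some check has exactly one unmatched socket, match that socket to a uniformly random unmatched variable socket and recover its variable. This is a \emph{$y$-step}. If there is no such check, stop.
\end{itemize}
At any time, $T$ is the number of unmatched sockets on each side, $K$ is the number of alive variables, and $A$ is the number of their sockets. Check $c$ has $j_c$ unmatched sockets. We put $B=\sum_{c:\,j_c\ge2}j_c$, so that $R=T-B$ is the number of degree-one checks. At checkpoints $T=A$. Each value of $K$ between the initial and the final one occurs at exactly one checkpoint.

\subsection{Waterfall Region}

The first estimate is coarse, but it holds during the whole process. Its proof adapts the method of independent lifetimes of Janson and Luczak \cite{JL}.

\begin{lemma}[Global Estimate]\label{lem:water}
Let $\omega=\sqrt E\,\ell^3$. The following hold whp.
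\begin{enumerate}
\item[(i)] If the decoder stops with $T$ unmatched sockets, there are $x,y\in(0,1]$ with
\begin{equation}\label{two}
|Exy-T|\le\omega,\qquad |Eyf(y)-T|\le\omega/\sqrt{1-y},
\end{equation}
and $|ExF(x)-T|\le\omega$.
\item[(ii)] If it stops with $K<s$, then for each $y\in(0,1)$ with $\sum_k u_k^\vs y^k\ge s+\omega$ there are $x$ and $T$ satisfying \eqref{two} and $ExF(x)\le T+\omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Give every socket an independent uniform mark in $(0,1)$. Whenever a random socket is needed, take the unmatched socket with the largest mark on the relevant side. Let $\tilde x$ and $\tilde y$ be the last marks so used on the check and variable side, both initially $1$. Given the past, the unmatched marks are independent and uniform on $(0,\tilde x)$ and $(0,\tilde y)$. Hence the decoder has the correct law, and each step multiplies $\tilde x\tilde y$ by the maximum of $T$ fresh uniform variables. The successive values of $\tilde x\tilde y$ are thus distributed as the order statistics of $E$ uniform variables. By the Dvoretzky--Kiefer--Wolfowitz inequality, whp $|E\tilde x\tilde y-T|\le\omega/2$ at all times.

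Let $K(y)$ count the erased variables with all marks below $y$, and let $A(y)$ count their sockets. Let $B(x)$ count the marks below $x$ on checks having at least two such marks. At all times $K=K(\tilde y)$, $A=A(\tilde y)$ and $B=B(\tilde x)$. The means of the three functions are $\sum_k u^\vs_ky^k$, $Eyf(y)$ and $ExF(x)$.

At a fixed argument, the following bounds fail with probability $O(n^{-10})$. By the bounded differences inequality, $K(y)$ and $B(x)$ are within $\omega/2$ of their means. Also, $A(y)$ is within $\omega/(2\sqrt{1-y})$ of its mean. This is trivial if $1-y<1/E$. Otherwise, variables of degree above $k_0=20\ell/(1-y)$ contribute with probability at most $n^{-19}$. The other summands are at most $k_0$ and have total variance at most $k_0E$, so Bernstein's inequality applies. A union bound over a grid of mesh $n^{-5}$ and monotonicity extend the bounds, without the factors $1/2$, to all arguments.

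For (i), take the final $(\tilde x,\tilde y)$ and use $T=A=B$. For (ii), $K(y)\ge s$, so some $y$-step takes $\tilde y$ from at least $y$ to below $y$. At the checkpoint before this step, $A(y)=T\ge B(\tilde x)$. Take $x=\tilde x$.
\end{IEEEproof}

\begin{lemma}[Unsigned Area]\label{lem:area}
Consider an ensemble without dummy sockets and with $P_s\le1/2$. Then $I\le G+2s+\sqrt E\,\ell^5$.
\end{lemma}

\begin{IEEEproof}
By \eqref{area}, $I=G+2E|\mathcal N|$, where $|\mathcal N|$ is the area of $\mathcal N=\{(u,y):u<f(y),\ y<F(u)\}$. Since $E\int_0^yf=\sum_ku_k^\vs y^k$, the part of $\mathcal N$ on which this sum is below $s+\omega$ has area at most $(s+\omega)/E$.

The conclusion of Lemma~\ref{lem:water}(ii) is a deterministic statement that holds with positive probability, so it is true. For every other $y$ there is therefore an $x$ with
\[
f(y)-x\le\frac{2\omega}{Ey\sqrt{1-y}},\qquad F(x)\le y+\frac{2\omega}{Ex}.
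\]
Let $(u,y)\in\mathcal N$. If $u\ge x$, then $u$ is within $2\omega/(Ey\sqrt{1-y})$ of $f(y)$. If $u<x$, then $y<F(u)\le y+2\omega/(Eu)$. Each of these conditions describes a subset of the unit square of area $O(\omega\ell/E)$.
\end{IEEEproof}

\subsection{End of Decoding}

Near the end, the fluctuations of $A$, $B$ and the marks largely cancel, and we need a finer description. Define the \emph{clocks}
\[
x=\prod_{x\text{-steps}}(1-1/T),\qquad y=\prod_{y\text{-steps}}(1-1/T),
\]
where the products run over past steps and $T$ is taken just before each step. Then $Exy=T$ exactly.

For $k\ge2$, let $U_k^\vs$ be the number of alive variables of degree $k$. Let $U_k^\cs=\sum_c\binom{j_c}k$ and $u^\cs_k=\sum_c\binom{d_c}k$. Then
\begin{equation}\label{expand}
A=\sum_kkU^\vs_k,\qquad B=\sum_k(-1)^kkU_k^\cs,\qquad ExF(x)=\sum_k(-1)^kku^\cs_kx^k .
\end{equation}
We drop the superscript in statements that hold on both sides. The \emph{own} steps and own clock $z$ are the $y$-steps and $y$ on the variable side, and the $x$-steps and $x$ on the check side. The count $U_k$ changes only at own steps, where its conditional mean is multiplied by $1-k/T$. Hence, with $\pi_k=\prod_{\text{own steps}}(1-k/T)$,
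\[
M_k=U_k/\pi_k-u_k
\]
is a martingale of mean zero as long as $T>k$.

\begin{lemma}[Fluctuations at the End]\label{lem:end}
Let $\beta=f'(0)>0$, $y_0\in(0,1/2]$, $x_0=\beta y_0$ and $H=Ex_0y_0\ge\ell^{14}$. Assume that
\begin{equation}\label{hyp}
f(y_0)\le2\beta y_0,\qquad \max_c d_c\le1/x_0,\qquad \beta F'(0)\le3 .
\end{equation}
Call a time \emph{late} if $\ell^{10}\le K\le H\ell^{-4}$. Put $\tau=\sqrt{2K/H}$, $\sigma=1+(H\tau^3+r(x)_+)^{1/2}$, and
\[
Z^t=2(ty_0)^2M_2^\vs+3(ty_0)^3M_3^\vs+2(tx_0)^2M_2^\cs-3(tx_0)^3M_3^\cs .
\]
Whp the initial value of $K$ exceeds $H\ell^{-4}$, and the following hold at all late times.
\begin{enumerate}
\item[(a)] $U_k=0$ for $k>\ell$. The ratios $T/(2K)$, $x/(\tau x_0)$ and $y/(\tau y_0)$ are $1+O(\tau+\ell^2K^{-1/2})$.
\item[(b)] $z^2|M_2|\le\ell^8\sigma$, and $z^k|M_k|\le\ell^2(H(C\tau)^k)^{1/2}$ for $3\le k\le\ell$.
\item[(c)] $R=r(x)-Z^\tau+O\big(\ell+\ell^{10}(\tau^{1/2}+K^{-1/2})\sigma\big)$. In particular, $|R-r(x)|\le\ell^{10}\sigma$.
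\end{enumerate}
\end{lemma}

Discussion: The point is that the noise is of order $(H\tau^3)^{1/2}\asymp(\tau K)^{1/2}$, which is much smaller than $K^{1/2}$. The proof is given in Section~\ref{sec:var}. We record two elementary facts for later use. With $z_0$ equal to $y_0$ or $x_0$ according to the side, \eqref{hyp} implies $u_kz_0^k\le2H$ for all $k$. Moreover, $\pi_k=z^k(1+O(k^2/T))$ whenever $T\ge k^2$.

\section{Construction of Good Degree Distributions}\label{sec:up}

We prove the upper bound of Theorem~\ref{thm}. Let $W=\lceil\Psi\ell^{50}\rceil$. It suffices to find an ensemble with $G=O(W\ell^2)$ and $P_s=o(1)$. If $W\ell^2>n$, take variables of degree two and checks of degree one. So assume $W\ell^2\le n$, which gives $L\ge\ell^{50}$. Replacing $L$ by $\min\{L,\lfloor\sqrt n\rfloor\}$ changes $\Psi$ by a bounded factor, so we also assume $L\le\sqrt n$.

We may use dummy sockets. Indeed, condition on the check sockets matched to them, and delete these sockets and any empty checks. What remains is an ensemble in the original sense. For some value of the conditioning, its $P_s$ is at most the average.

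\subsection{A Family of Matched Pairs}

Let $a=\lceil3\ell/\eps\rceil$, $\mu\in[0,1]$ and $\nu=1-\mu$. The Borel distribution $p_j=e^{-\nu j}(\nu j)^{j-1}/j!$, $j\ge1$, has mean $1/\mu$. Its generating function satisfies $\mathcal B(w)=we^{\nu(\mathcal B(w)-1)}$. Put $\rho_0(z)=\mathcal B(z^a)$ and $F_0(x)=1-\rho_0(1-x)$. The inverse of $F_0$ is
\[
f_0(y)=1-\big((1-y)e^{\nu y}\big)^{1/a}=1-e^{-g(y)/a},\qquad g(y)=\mu y+\sum_{i\ge2}\frac{y^i}i .
\]
Both $1-(1-y)e^{\nu y}=\sum_{k\ge1}\nu^{k-1}(k-\nu)y^k/k!$ and $1-(1-w)^{1/a}$ have nonnegative coefficients. Hence $f_0(y)=\sum_{k\ge2}\phi_ky^{k-1}$ with $\phi_k\ge0$, $\sum\phi_k=1$ and $\phi_2=\mu/a$. Since $p_1\ge1/e$, the common area $\alpha=\int f_0=\int\rho_0$ is of order $1/a$.

For $\mu=1$ this is the right-regular pair of \cite{Sh}. For $\mu=0$ it has no degree-two variables, and truncated matched pairs of that kind are used in \cite{KU}. Here we also need the intermediate values of $\mu$.

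Write $N_J=nJ^{-3/2}$ and $J_D=\max\{1,\lfloor D/\ell^4\rfloor\}$, so that $N_{J_D}\le3\ell^6N$. We choose the parameters in one of two ways.
\begin{itemize}
\item \emph{Case 1:} $N_{J_D}\ge W\ell^2$. Take $J=J_D$, $\mu=J^{-1/2}$ and $J'=\lfloor J\ell^2\rfloor$.
\item \emph{Case 2:} $N_{J_D}<W\ell^2$. Take the largest $J$ with $N_J\ge W\ell^2$, and set $\mu=0$ and $J'=2J$. Then $1\le J<J_D$ and $N_J\le3W\ell^2$.
\end{itemize}
Let $j$ have the Borel distribution, and let $d=a\min\{j,J'\}+1$. In both cases $d\le D$; note that $j\equiv1$ if $\mu=1$. By Stirling's formula,
\begin{equation}\label{borel}
\Pr\{J\le j\le2J\}\gtrsim J^{-1/2},\qquad \Ex\min\{j,J'\}\lesssim J^{1/2}.
\end{equation}
Also, $\Pr\{j>J'\}$ is $O(e^{-\ell^2/3})$ in Case 1 and $O(J^{-1/2})$ in Case 2.

\subsection{Integer Degrees and a Safety Margin}

\emph{Variables.} Let $E=\lceil\eps(n+L)/(\alpha-1/L)\rceil\asymp na$. For $2\le k\le L$, form $\lfloor E\phi_k/(\eps k)\rfloor$ variables of degree $k$. Their total number is between $n$ and $2n$. They use at most $E$ sockets, because
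\[
\sum_{k\le L}\phi_k\le e\,f_0(1-1/L)\le (e\ln L)/a\le\eps .
\]
Keep $n$ of them, lowest degrees first, and let all other sockets be dummy. Then $f\le f_0$ coefficient by coefficient, so $\Gamma\ge F_0$. In Case 1 we have $\mu/(4a)\le f'(0)\le\mu/a$.

\emph{Checks.} Give the $i$-th check socket a target degree, equal to the quantile of $d$ at level $(i-1)/E$. Go through the sockets in this order. If the first unused socket has target $b$, form a check from the next $b$ sockets, or from all that remain. No socket gets a degree above its target, so $F\le F_0$ and $F'(0)\lesssim a\sqrt J$.

Let $b_1\le b_2\le\cdots$ be the first targets of the successive checks. The reciprocal targets in any check $i$ but the last sum to at least $b_i/b_{i+1}\ge1-\ln(b_{i+1}/b_i)$. So the number of checks is at most
\[
E\,\Ex[1/d]+\ln D+2\le E\alpha+\frac{E\Pr\{j>J'\}}{aJ'}+\ell+2=\eps n+O(W\ell^2).
\]

\emph{Margin.} Put $D_1=aJ$. By \eqref{borel}, the number of checks of degree at least $D_1$ is $\gtrsim N_J\ge W\ell^2$. For each $i\ge0$ with $2^i\le D_1/2$, choose $W$ of these checks, all distinct, and split off from each a new check of degree $2^i$. This adds $O(W\ell)$ checks and decreases $F$. It plays the role of the robust soliton correction in \cite{LT}.

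Given $x\in(0,1]$, use the largest $i$ with $2^i\le\min\{1/x,D_1/2\}$. Then
\[
E(F_0(x)-F(x))\ge W2^i(1-x)^{2^i-1}\big(1-e^{-D_1x/2}\big).
\]
Since $(1-x)^{2^i-1}\ge1/e$, we obtain
\begin{equation}\label{margin}
r(x)\ge Ex\,(F_0(x)-F(x))\gtrsim W\min\{1,(D_1x)^2\}.
\end{equation}

\subsection{Erasure Probability}

\emph{Large residual graphs.} Suppose that the decoder stops with $T\ge N_J\ell^{-9}$, and take $x,y$ from Lemma~\ref{lem:water}(i). Then $\omega=o(T)$, and
\[
y\le F(x)+\frac{2\omega}{Ex},\qquad x-f_0(y)\le\frac{2\omega}{Ey\sqrt{1-y}} .
\]
We claim that $F_0(x)-y\lesssim\ell\omega/(Ex)$. This is trivial if $x\le f_0(y)$, and in particular if $y=1$. Otherwise, concavity gives $F_0(x)-y\le(x-f_0(y))/f_0'(y)$. If $y\le1/2$, then $Exy\ge T-\omega$ yields $f_0(y)\ge x/2$, so $f_0'(y)\ge x/(2y)$. If $y>1/2$, then $f_0'(y)=e^{-g(y)/a}g'(y)/a\ge1/(2a\sqrt{1-y})$. The claim follows in both cases. Therefore
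\[
Ex(F_0(x)-F(x))\lesssim\ell\omega\lesssim\ell^5\sqrt n .
\]
On the other hand, $T/2\le EF'(0)x^2$ gives $(D_1x)^2\gtrsim T/N_J\ge\ell^{-9}$. This contradicts \eqref{margin}. So whp the decoder stops with $T<N_J\ell^{-9}$.

\emph{Small residual graphs, Case 1.} We apply Lemma~\ref{lem:end} with $y_0=\mu/(4\ell^2)$. Then $H\asymp N_J\ell^{-4}$ and $D_1x_0\asymp\ell^{-2}$. The conditions \eqref{hyp} hold because
\[
f(y_0)-\beta y_0\le y_0^2/a\le\beta y_0,\qquad (aJ'+1)x_0\le1,\qquad \beta F'(0)\le f_0'(0)F_0'(0)=1 .
\]
We have $N_J\ge W\gtrsim\ell^{44}\Phi(N_J)$, and hence $s\ge\ell^{10}$. So every checkpoint with $K\ge s$ and $T<N_J\ell^{-9}$ is late. At such a checkpoint, \eqref{margin} and part (a) give
\[
r(x)\gtrsim WK/N_J\gtrsim\ell^{44}\big(1+K^{3/4}N_J^{-1/4}\big).
\]
Since $(H\tau^3)^{1/2}\asymp\ell K^{3/4}N_J^{-1/4}$, this implies $r(x)>\ell^{10}\sigma$. By part (c), $R>0$. Thus $P_s=o(1)$.

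\emph{Small residual graphs, Case 2.} We count stopping sets, as in \cite{OVZ}. Let $1\le T<N_J\ell^{-9}$. All variable degrees are at least three. With $y=(T/n)^{1/3}$, the expected number of sets of erased variables with $T$ sockets is therefore at most $y^{-T}e^{ny^3}=(e^3n/T)^{T/3}$.

Let $S=CEa\sqrt J\ge\sum_cd_c(d_c-1)$ and $w=\sqrt{T/S}$, so that $w\max_c d_c\le1$. The probability that $T$ given sockets meet no check exactly once is at most
\[
\binom ET^{-1}w^{-T}\prod_c\big((1+w)^{d_c}-d_cw\big)\le\Big(\frac T{Ew}\Big)^Te^{2Sw^2}\le\Big(\frac{CT\sqrt J}n\Big)^{T/2}.
\]
The product of the two bounds is at most $(CT/N_J)^{T/6}$, whose sum over our range is $o(1)$. So $P_s\le P_1=o(1)$. This proves the upper bound.

\section{Lower Bound for All Degree Distributions}\label{sec:low}

Fix an ensemble, without dummy sockets, with $P_s\le\Pt$. We may assume $m\le2n$, since $\Psi\le4n$. In particular, $E/D\le2n$.

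\subsection{The Channel and the Variable Degrees}

Each recovered variable uses up one check. If the decoder stops with $K$ alive variables, these meet at least $2K/D$ further checks. So $K<s$ requires that at most $m+s(1-2/D)$ bits were erased. As $\Pt<1/2$, the central limit theorem gives
\begin{equation}\label{clt}
G+s-2s/D\gtrsim\sqrt n .
\end{equation}

Next we prove an unsigned version of the known bound on the variable degree (compare \cite[Lemma~2]{KU}):
\begin{equation}\label{Lbound}
I\gtrsim E/(L\ell^2).
\end{equation}
On $[\eps-2/\ell,\eps-1/\ell]$ we have $1-\Gamma\ge1/(L\ell)$, because $f(1)=\eps$ and $f'\le L$. If $\rho(1-x)<1/(2L\ell)$ on this whole interval, then \eqref{Lbound} follows. Otherwise we use Jensen's inequality $\rho(z^p)\ge\rho(z)^p$ with $1\le p\le1+O(1/\ell)$. It gives $\rho(1-x)\gtrsim1/(L\ell)$ on $[\eps,\eps+1/\ell]$. There $\Gamma=1$, and \eqref{Lbound} follows again.

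\subsection{The Scale of the Final Phase}

Let $\beta=f'(0)$. Let $y_*$ be the largest $y\in[0,1/2]$ with $f(y)\le2\beta y$, and put
\[
x_*=\beta y_*,\qquad N_*=Ex_*y_*\le n,\qquad N_E=(E/n)^{3/2}N=(E/D)^{3/2}n^{-1/2}.
\]
Degree-two variables dominate once about $N_*$ erasures remain.

\begin{lemma}[Length of the Final Phase]\label{lem:scale}
We have $\max\{I,N_*\}\gtrsim N_E$.
\end{lemma}

\begin{IEEEproof}
Let $x_1=2^{-12}/D$ and $y_1=\Gamma(x_1)$. For $y\le1/2$ we have $E(f(y)-\beta y)\le3ny^2$. Therefore
\begin{equation}\label{obs}
y\le1/2\ \text{ and }\ f(y)\ge\max\{2\beta y,x_1\}\quad\Longrightarrow\quad Ex_1y\ge Ex_1\sqrt{Ex_1/(6n)}\gtrsim N_E .
\end{equation}
Also $Ex_1\gtrsim N_E$, since $E/D\le2n$.

If $y_1\le y_*$, then $N_*\ge Ey_*f(y_*)/2\ge Ex_1y_*/2$. Either $y_*=1/2$ or \eqref{obs} applies to $y_*$, so $N_*\gtrsim N_E$.

If $y_1\ge1/2$, then $F(x)\le Dx$ gives $\Gamma-F\ge1/4$ on $[x_1,2x_1]$, so $I\gtrsim N_E$.

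Finally, let $y_*<y_1<1/2$. The nonlinear terms make up at least half of $f(y_1)$. So $\Gamma(x)\le y_1\sqrt{2x/x_1}\le91y_1$ for $x_1\le x\le1/D$. If $F(2x_1)\le y_1/2$, then $\Gamma-F\ge y_1/2$ on $[x_1,2x_1]$. If not, then $F'(0)\ge y_1/(4x_1)$. Since $F(x)\ge F'(0)x/2$ for $x\le1/D$, we then have $F\ge256y_1$ on $[1/(2D),1/D]$. In either case $I\gtrsim Ex_1y_1$, and \eqref{obs} applies to $y_1$.
\end{IEEEproof}

\subsection{Rigidity of the Stability Margin}

The next lemma shows that a margin cannot be confined to a small part of the final phase. It uses the analyticity of the variable curve and the positivity of the check coefficients.

\begin{lemma}[Rigidity]\label{lem:rigid}
Assume $x_*>0$. Let $k\ge1$ and $\xi=x_*/(100(k+1)^2)$. For any check degree distribution $\tilde\rho$, the function $\tilde F(x)=1-\tilde\rho(1-x)$ satisfies
\[
\frac{\beta\,(\Gamma(x)-\tilde F(x))}x\le\frac{Ck^6}{x_*y_*}\int_\xi^{x_*/100}|\Gamma-\tilde F|+2\cdot24^{-k},\qquad0<x\le\xi .
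\]
\end{lemma}

\begin{IEEEproof}
For complex $|y|\le y_*/2$ we have $|f(y)-\beta y|\le\beta|y|/2$. By Rouch\'e's theorem, $\Gamma$ extends analytically to $|x|<x_*/4$, and $\gamma(x)=\beta\Gamma(x)/x$ satisfies $|\gamma|\le2$ there. The function $\varphi(x)=\beta\tilde F(x)/x$ is a nonnegative combination of powers of $1-x$. So $(-1)^k\varphi^{(k)}\ge0$ on $[0,1]$.

For $t\in[0,1]$, consider the nodes $\xi_i=\xi(i+t)^2$, $1\le i\le k$. Averaging over $t$, we find a value for which
\begin{equation}\label{nodes}
\sum_i|\gamma-\varphi|(\xi_i)\le\frac\beta{2\xi^2}\int_\xi^{x_*/100}|\Gamma-\tilde F| .
\end{equation}
Let $P_\gamma$ and $P_\varphi$ be the polynomials of degree less than $k$ that interpolate $\gamma$ and $\varphi$ at these nodes. Let $x\in[0,\xi]$. The interpolation error of a function $h$ at $x$ is $h^{(k)}(x')\prod_i(x-\xi_i)/k!$ for some $x'\in[0,x_*/100]$. For $\varphi$ this is nonnegative, since $x$ lies to the left of all nodes. For $\gamma$ it is at most $2\cdot24^{-k}$, by Cauchy's estimate. Hence
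\[
\gamma(x)-\varphi(x)\le P_\gamma(x)-P_\varphi(x)+2\cdot24^{-k}.
\]
The $i$-th Lagrange basis polynomial has absolute value at $x$ at most
\[
\prod_{j\ne i}\frac{(j+t)^2}{|j-i|\,(i+j)}\le(k+1)^2\,\frac{2\,k!^2}{(k-i)!\,(k+i)!}\le2(k+1)^2 .
\]
Combine this with \eqref{nodes} and $\beta/x_*^2=1/(x_*y_*)$.
\end{IEEEproof}

\subsection{Failure for a Small Margin}

\begin{lemma}[Cost of Finishing]\label{lem:cost}
There is a constant $C_1$ such that $I+\sqrt n\gtrsim\Phi(N_E)\,\ell^{-C_1}$.
\end{lemma}

\begin{IEEEproof}
We have $\Phi(t)\le2t+1$. By Lemma~\ref{lem:scale}, it suffices to derive a contradiction from
\begin{equation}\label{contra}
I+\sqrt n\le\Phi(N_*)\,\ell^{-C_1}
\end{equation}
for a large constant $C_1$. Since $N_*\le n$, \eqref{contra} implies $I+\sqrt n\lesssim N_*\ell^{-C_1}$ and $s\le N_*\ell^{-C_1}$.

\emph{Step 1: Removing large checks.} Let $D'=\lceil\ell^5/x_*\rceil$. Split every check of degree at least $2D'$ into checks with degrees in $[D',2D')$. A stopping set of the split graph is a stopping set of the original graph, so the split ensemble also has $P_s\le1/2$. Let $\tilde F\le F$ be its check curve. For the rest of the proof, the decoder, $r$ and $u_k^\cs$ refer to the split ensemble, while $I$ keeps its meaning.

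Apply Lemma~\ref{lem:rigid} with $k=\lceil\ell\rceil$. For $x\ge\xi$ we have $F(x)-\tilde F(x)\le(1-x)^{D'-1}\le1/E$. We conclude that
\begin{equation}\label{eta}
\frac{\beta(\Gamma(x)-\tilde F(x))}{x}\le\eta\quad(0<x\le\xi),\qquad
\eta=C\ell^{6-C_1}\Big(\frac1s+\frac1{(sN_*)^{1/4}}\Big).
\end{equation}
In particular, $\beta\tilde F'(0)\ge1-\eta=1-o(1)$.

Put $y_0=y_*/(4\ell^5)$. Then $H=N_*/(16\ell^{10})$ and $x_0\le\xi$. The first two conditions in \eqref{hyp} hold by construction. If the third failed, then on $[0,x_0]$ we would have $F(x)\ge\tilde F'(0)x/2\ge3x/(2\beta)$ and $\Gamma(x)\le x/\beta$. This would give $I\ge H/4$, which is false. So Lemma~\ref{lem:end} applies. By part (a) and \eqref{eta}, at late times
\begin{equation}\label{rsmall}
r(x)\le3\eta K .
\end{equation}

\emph{Step 2: Enough nodes of degree three.} We claim that $|\tilde F''(0)|\gtrsim1/(\beta x_*)$.

If $y_*=1/2$, this follows from Jensen's inequality $|\tilde F''(0)|\ge\tilde F'(0)^2-\tilde F'(0)$, because $\tilde F'(0)\ge(1-\eta)/\beta$ and $\beta\le\eps<1$.

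If $y_*<1/2$, then $\Gamma(2x_*)=y_*$ and $x_*\le1/4$. By concavity, $\Gamma(x)\le x/(2\beta)$ on $[2x_*,3x_*]$. At some point of this interval,
\[
\tilde F(x)\le F(x)\le\Gamma(x)+\frac I{Ex_*}\le\Big(\frac12+o(1)\Big)\frac x\beta .
\]
Comparison with $\tilde F(x)\ge\tilde F'(0)x-|\tilde F''(0)|x^2/2$ proves the claim.

Since $u_3^\cs=E|\tilde F''(0)|/6$, we get $u_3^\cs x_*^3\gtrsim N_*$. Hence $V=u_3^\vs(\tau y_0)^3+u_3^\cs(\tau x_0)^3$ satisfies
\begin{equation}\label{V}
K^{3/2}N_*^{-1/2}\asymp\ell^{-5}H\tau^3\lesssim V\lesssim H\tau^3 .
\end{equation}

\emph{Step 3: The case $s^3\le H\ell^{-101}$.} Consider the checkpoint $K_1=\lceil s\ell^{30}\rceil$. It is late, and there $H\tau^3\lesssim\ell^{-5}$ and $r(x)\le1$. By Lemma~\ref{lem:end}, whp, if this checkpoint is reached then $R\lesssim\ell^{10}$ and $U_k<1$ for all $k\ge3$.

From then on all alive variables have degree two, all checks have at most two unmatched sockets, and $R$ is even at checkpoints. If $R\ge2$ at checkpoint $K$, then at the next checkpoint $R$ has dropped by two with probability $(R-1)/(2K-1)$, and is otherwise unchanged. Its conditional mean is thus at most $R\,(1-1/(2K))$. We keep $R=0$ after stopping. Success requires $R>0$ at checkpoint $s$. By Markov's inequality,
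\[
1-P_s\le o(1)+O\big(\ell^{10}\sqrt{s/K_1}\big)=o(1),
\]
which is a contradiction.

\emph{Step 4: The case $s^3>H\ell^{-101}$.} Let $K_i=\lceil s\ell^{100i}\rceil$ for $1\le i\le b+1$. Here $b$ is an absolute constant chosen below, and we take $C_1\ge100(b+3)$. Let $\tau_i$ and $V_i$ be the values of $\tau$ and $V$ at $K=K_i$.

Suppose that $K_1\le K\le K_{b+1}$. Then $H\tau^3\ge\ell^{99}$ and $\tau\le\ell^{-50}$. In the present case $1/s\lesssim\ell^{28}(sN_*)^{-1/4}$, so \eqref{eta} and \eqref{V} give $\eta K=o(\sqrt V)$. Therefore (a)--(c) and \eqref{rsmall} imply
\begin{equation}\label{state}
R\le -Z^\tau+o(\sqrt V),\qquad R=o(V),\qquad U_3=u_3(\tau z_0)^3+o(V),\qquad\sum_{k\ge4}U_k\le\ell^{-10}V .
\end{equation}
At checkpoint $K_{i+1}$, part (b) also gives
\begin{equation}\label{past}
|Z^{\tau_i}|\lesssim(\tau_i/\tau_{i+1})^2\,\ell^8(H\tau_{i+1}^3)^{1/2}=o(\sqrt{V_i}).
\end{equation}

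Freeze the process when the decoder stops, or at the first late time at which one of (a)--(c) fails. Let $Y_i$ be the increment of the martingale $Z^{\tau_i}$ from checkpoint $K_{i+1}$ to checkpoint $K_i$, or to the time of freezing. We bound its predictable quadratic variation $\langle Y_i\rangle$.

Write $q=\tau_i/\tau\le1$. Suppose that the random socket of a step belongs to a node with $j$ unmatched sockets. Up to a centering term, and up to factors $1+o(1)$ in the two coefficients, $Z^{\tau_i}$ then decreases by
\[
2q^2\mathbf 1_{\{j=2\}}+3q^3\mathbf 1_{\{j=3\}}\quad\text{at a $y$-step},\qquad
2q^2(j-1)-3q^3\binom{j-1}2\quad\text{at an $x$-step}.
\]
The jumps are therefore $O(\ell^2)$. Each outcome differs from that for $j=2$ by $O(q^2j^2)$. By \eqref{state}, the conditional variance of a step is $O(q^4V/T)=O(qV_i/T)$. Each step lowers $T$ by one, and $q\asymp\sqrt{K_i/T}$. Summing gives $\langle Y_i\rangle\lesssim V_i$.

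For both kinds of step, the outcomes for $j=2$ and $j=3$ differ by $q^2|2-3q|+o(1)$. This exceeds $1/2$ when $q\ge0.9$. By \eqref{state}, these outcomes have probabilities $1-o(1)$ and $(3u_3(\tau z_0)^3+o(V))/T$. If checkpoint $K_i$ is reached, there have been at least $K_i/5$ steps of each kind with $q\ge0.9$. In that event $\langle Y_i\rangle\gtrsim V_i$. The constants in both bounds on $\langle Y_i\rangle$ are absolute.

Now condition on the history up to checkpoint $K_{i+1}$. Then $\Ex Y_i=0$. Burkholder's inequality \cite[Thm.~2.11]{HH} bounds $\Ex Y_i^4$ by a constant times $\Ex\langle Y_i\rangle^2+\Ex\max|\text{jump}|^4$, so $\Ex Y_i^4\lesssim V_i^2$. If checkpoint $K_i$ is reached with conditional probability at least $1/2$, then $\Ex Y_i^2\asymp V_i$. By H\"older's inequality, $\Ex(Y_i)_+=\Ex|Y_i|/2\gtrsim\sqrt{V_i}$. By the Paley--Zygmund inequality, there is an absolute $p\in(0,1/2)$ with $\Pr\{Y_i>p\sqrt{V_i}\}\ge p$. So in all cases the event
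\[
\mathcal A_i=\{\text{checkpoint $K_i$ is reached and }Y_i\le p\sqrt{V_i}\}
\]
has conditional probability at most $1-p$.

Suppose that the decoder ends with $K<s$ and that the conclusions of Lemma~\ref{lem:end} hold. Then all these checkpoints are reached. Since $R\ge0$, \eqref{state} and \eqref{past} show that all the events $\mathcal A_1,\dots,\mathcal A_b$ occur. Hence $1-P_s\le(1-p)^b+o(1)$. This is a contradiction if $(1-p)^b\le1/4$.
\end{IEEEproof}

\subsection{Complete Bound}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm}]
By \eqref{clt}, $G+2s\gtrsim\sqrt n$. It remains to treat those terms of $\Psi$ that exceed $\sqrt n$ by more than a fixed power of $\ell$.

If $n/L\ge\sqrt n\,\ell^8$, then \eqref{Lbound} gives $I\gtrsim\sqrt E\,\ell^6$. Lemma~\ref{lem:area} then yields $G+2s\ge I/2\gtrsim n/(L\ell^2)$.

If $\Phi(N)\ge\sqrt n\,\ell^{C_1+6}$, we use $\Phi(N_E)\ge(E/n)\Phi(N)$. By Lemma~\ref{lem:cost}, again $I\gtrsim\sqrt E\,\ell^6$. So $G+2s\ge I/2\gtrsim\Phi(N)\ell^{-C_1}$.
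\end{IEEEproof}

\begin{IEEEproof}[Proof of the corollaries]
Corollary~\ref{cor1} is the case $s=1$, because $N^{3/4}\le N+1$.

For the upper bound in Corollary~\ref{cor2}, take $s=\lceil N^{3/5}\rceil$ and use the Gilbert--Varshamov bound $\kappa(s)=O(s\ell)$.

For the lower bound, note that $\Psi+s\ge N^{3/5}$ for every $s$. So Theorem~\ref{thm} gives
\begin{equation}\label{net}
G+3s\gtrsim(\sqrt n+n/L+N^{3/5})\,\ell^{-C}.
\end{equation}
If $s\le n/32$, the Hamming bound gives $\kappa(s)\ge3s-6$, and we are done. If $s=tn$ with $t>1/32$, it gives $\kappa(s)\ge nh_2(t/2)-O(\ell)$, where $h_2$ is the binary entropy. By \eqref{clt} and $m\ge0$, we have $G\ge-n\min\{t,\eps\}$. Hence $G+\kappa(s)\gtrsim n$.

Finally, \eqref{clt} gives $G+3s\le(D+1)(G+s)$. Together with \eqref{net} and $s-1\le\kappa(s)$, this proves the statement about the ideal redundancy.
\end{IEEEproof}

\section{Variance at the End of Decoding}\label{sec:var}

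We prove Lemma~\ref{lem:end}. All martingales are stopped once $K<\ell^{10}$. Before that time $T\ge\ell^{10}$, so $\pi_k=z^k(1+O(k^2/T))$ for $k\le\ell$. We write $t=z/z_0$.

\subsection{A First Bound on the Martingales}

Since $1-k/T\le(1-1/T)^k$, the process $U_k/z^k$ is a nonnegative supermartingale for every $k\ge2$. So at the first time that $z\le\zeta$,
\begin{equation}\label{super}
\Ex U_k\le u_k\zeta^k ,
\end{equation}
where $U_k$ is counted as zero if this time is not reached. In particular, whp $U_k=0$ for all $k>\ell$ once $t\le1/\ell$, because $u_kz_0^k\le2H\le2n^2$.

At an own step, the conditional second moment of the change in $U_k$ is $Q_k/T$, where $Q_k^\vs=kU_k^\vs$ and
\[
Q_k^\cs=\sum_cj_c\binom{j_c-1}{k-1}^2=\sum_{i=0}^{k-1}\binom{k-1}i\binom{k-1+i}i(k+i)\,U^\cs_{k+i}.
\]
The identity counts pairs of $k$-sets through a marked socket according to the size of their union. By \eqref{hyp}, $u^\cs_{k+i}\le u_k^\cs x_0^{-i}k!/(k+i)!$. Hence on both sides, at the first time that $z\le\zeta$,
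\[
\Ex Q_k\le ku_k\zeta^k(1+\zeta/z_0)^{k-1}.
\]

The process $Q_k$ is nonincreasing. Moreover, the sum of $1/T$ over the own steps that start with $z\in(\zeta'/2,\zeta']$ is at most $2$. Let $\zeta\le z_0$ and sum over $\zeta'=2\zeta,4\zeta,\dots$. The initial variance of $M_k$ is at most $u_k$, so Doob's inequality gives
\begin{equation}\label{doob}
\Ex\sup_{z>\zeta}M_k^2\le C^ku_k\Big(1+\sum_{\zeta'}\frac1{\zeta'}\Big(\frac1{\zeta'}+\frac1{z_0}\Big)^{k-1}\Big)\le(4C)^ku_k\zeta^{-k}.
\end{equation}
Apply Chebyshev's inequality for each $k\le\ell$ and each of the $O(\ell)$ relevant values $\zeta=2^{-i}z_0$. Whp, whenever $t\le1$,
\begin{equation}\label{crude}
z^k|M_k|\le\ell^2\big(H(Ct)^k\big)^{1/2},\qquad2\le k\le\ell .
\end{equation}
Likewise, $z_0^2|M_2|\lesssim\ell^2\sqrt H$ whenever $t>1$.

\subsection{The Clocks and the Number of Degree-One Checks}

We have $u_2^\vs y_0^2=H/2$. By the last two bounds, $U_2^\vs=(1+o(1))Ht^2/2$ whenever $t=y/y_0$ satisfies $Ht^2\ge\ell^{10}$. Since $U_2^\vs\le K$, the initial $K$ exceeds $H\ell^{-4}$, and $y/y_0\le2\tau\lesssim\ell^{-2}$ at late times.

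The clock $y$ was already below $y_0/\ell$ before the most recent $y$-step. So at late times no alive variable has degree above $\ell$, and at most $\ell$ sockets are pending. Put $\theta=\tau+\ell^2K^{-1/2}$. By \eqref{crude},
\[
\sum_{k\ge3}kU_k^\vs=O(\theta K),\qquad U_2^\vs=\tfrac12H(y/y_0)^2+O(\theta K).
\]
This proves (a) for $T$ and $y$. The statement for $x$ follows from $Exy=T$, and it implies $U_k^\cs=0$ for $k>\ell$. Part (b) for $k\ge3$ now follows from \eqref{crude}.

Define
\[
X^\vs=\sum_{2\le k\le\ell}k\pi_k^\vs M_k^\vs,\qquad X^\cs=\sum_{2\le k\le\ell}(-1)^kk\pi^\cs_kM_k^\cs .
\]
At late times $\sum_kk^3u_kz^k/T=O(1)$, and the terms with $k>\ell$ in the means are negligible. So \eqref{expand} gives
\[
Exy=T=Eyf(y)+X^\vs+O(\ell),\qquad B=ExF(x)+X^\cs+O(1).
\]
Between $y$ and $\Gamma(x)$ we have $f'=\beta(1+O(\tau))$. Also $x/(\beta y)=1+O(\theta)$. Solving the first equation for $y$ and inserting the result in $R=Exy-B$, we obtain
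\begin{equation}\label{R}
R=r(x)-(1+O(\theta))X^\vs-X^\cs+O(\ell)
\end{equation}
at all late times, whether or not they are checkpoints.

\subsection{Cancellation for Degree Two}

Almost every late step hits a node of degree two, so $M_2$ fluctuates much less than \eqref{crude} allows.

On the variable side, $U_2^\vs$ decreases by one at a $y$-step, except with probability $\sum_{k\ge3}kU_k^\vs/T$. This probability bounds the conditional variance. By \eqref{hyp} and \eqref{super}, the numerator has mean at most $Ht'^3$ at the first time that $y\le t'y_0$, for $t'\le1$. We use this bound for $y\le y_0$ and \eqref{doob} for earlier times. The same dyadic summation gives, for $t\le1$,
\[
\Ex\sup_{y>ty_0}\big((ty_0)^2M_2^\vs\big)^2\lesssim Ht^3 .
\]
So whp $y^2|M_2^\vs|\lesssim\ell(H\tau^3)^{1/2}$ at all late times.

On the check side, hitting a check with $j$ unmatched sockets decreases $U_2^\cs$ by $j-1$. The conditional variance is therefore at most
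\[
\frac1T\sum_cj_c(j_c-2)^2\le\frac{R+6U_3^\cs}T .
\]
This involves $R$ itself, so we truncate. Let $\delta=(1-\beta F'(0))_+$ and $\bar R(t)=\ell^8+\delta Ht^2+Ht^3$. By \eqref{hyp},
\[
r(tx_0)=(1-\beta F'(0))Ht^2+O(Ht^3),\qquad t\le1 .
\]
Hence at late times $r(x)\lesssim\bar R(\tau)\lesssim\ell^8\sigma^2$.

Form a martingale $M'$ from $M_2^\cs$ by omitting the increments of all $x$-steps that start with $t=x/x_0\le\ell^{-3}$ and $R>\ell\bar R(t)$. For steps with $t>\ell^{-3}$ we use \eqref{doob}. For the other steps we use the variance bound above, \eqref{super}, and the fact that $\bar R(t)/t^3$ is decreasing. For $t\lesssim\ell^{-2}$ this gives
\[
\Ex\sup_{x>tx_0}\big((tx_0)^2M'\big)^2\lesssim\ell^6Ht^4+\ell\bar R(t)\lesssim\ell^4\bar R(t).
\]
So whp $x^2|M'|\lesssim\ell^3\bar R(\tau)^{1/2}$ at all late times.

Suppose that late times are reached. By (a), no increment is omitted before the first of them. If an increment were omitted at a late time, then just before the first such omission we would have $M'=M_2^\cs$. By \eqref{R}, at that moment
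\[
R\lesssim\bar R(\tau)+\ell^3\bar R(\tau)^{1/2}\lesssim\bar R(\tau).
\]
This contradicts $R>\ell\bar R(x/x_0)$. Hence $M'=M_2^\cs$ at all late times, and $x^2|M_2^\cs|\lesssim\ell^7\sigma$. This completes (b).

It remains to deduce (c) from \eqref{R}. The terms with $k\ge4$ contribute $O(\ell^2\tau^{1/2}\sigma)$. For $k=2,3$, dropping the factor $1+O(\theta)$ and replacing $\pi_k$ by $(\tau z_0)^k$ costs $O(\theta\ell^8\sigma)$. This gives the first statement of (c). The second follows because $|Z^\tau|\lesssim\ell^8\sigma$ and $\tau^{1/2}+K^{-1/2}\lesssim1/\ell$. \hfill$\blacksquare$

\end{document}
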